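# Local Relaxation Hierarchies at Weak Coupling: A Short Proof of Exponential Convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

Locally consistent reduced density matrices give a hierarchy of lower bounds on the ground state energy of a quantum spin system. Lin, Rivera Cardoso and Bondesan proved that this hierarchy converges exponentially fast for weak perturbations of separable chains with a unique, gapped ground state. Their proof combines the Fröhlich–Pizzo block diagonalisation with a Lieb–Robinson bound. In this work, we give a short proof that needs neither. We write down a local sum-of-squares certificate with an explicit null vector, and match it to the Hamiltonian using one cubic estimate and Brouwer's fixed point theorem. The coupling threshold is explicit and independent of the on-site dimension and energies, and the argument applies on every graph of bounded degree. We also give a brief proof of the same authors' result that the pairwise relaxation is exact for commuting two-body Hamiltonians on trees.

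## 1 Introduction

The ground state energy $E_0$ of a many-body Hamiltonian can rarely be computed exactly, so one tries to bound it from both sides. Any trial state gives an upper bound. Lower bounds come from relaxations, in which the energy is minimised over a set larger than the set of quantum states.

A natural relaxation, descending from Anderson's bound [And51], keeps one density matrix for each small region and asks only that these agree on overlaps. Increasing the size $t$ of the regions produces a hierarchy of semidefinite programs with values $f_t^*\le E_0$. On a general chain with bounded interactions, the error per site is $\mathcal O(1/t)$. The main convergence theorem of Lin, Rivera Cardoso and Bondesan [LRB26, Theorem 3] improves this to $\mathcal O(e^{-t/8})$ for weak perturbations of a separable Hamiltonian with a unique, gapped ground state.

Their proof starts from a substantial theorem of Fröhlich and Pizzo [FP20], which block-diagonalises the Hamiltonian by a product of unitaries, one for each interval. A sum of squares is found in the rotated frame and rotated back. This spreads every term over the whole chain, so a Lieb–Robinson bound and a summation of tails are needed to recover locality. Can one instead build a local certificate directly?

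### 1.1 Contributions and related work

**Exponential convergence at weak coupling.** We show that one can. The only external result we use is Brouwer's theorem. We need neither the true ground state nor the spectral gap of the perturbed Hamiltonian. The proof recovers [LRB26, Theorem 3] in full, with absolute constants. It also holds on graphs of bounded degree, and so gives the extension to weakly-interacting lattices of higher dimension asked for in [LRB26, Section 6].

Two earlier lines of work supply the ingredients. The first is the coupled cluster, or Kirkwood–Thomas, ansatz [KT83], treated by fixed point methods in [DK02, Yar04] and turned into an algorithm in [BDL08]. From it we take the commuting creation operators, the exponentially weighted norm, and the use of an energy denominator to pay for a sum over sites.

The second is Hastings' work on perturbation theory and sums of squares. In [Has22], he controls normal-ordered terms by completing squares and stresses that tight squares must annihilate the ground state. In [Has24], he dresses fermionic annihilation operators and adjusts a trial Hamiltonian self-consistently, obtaining a certificate accurate to third order. This is the closest antecedent of our fixed point equation. What we add is a choice of local squares with an exact common null vector, together with an estimate that controls all orders uniformly in the system size. Finally, extending the relaxed expectation by zero on long-range terms is a device from [LRB26].

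**Exactness for commuting Hamiltonians on trees.** The other tightness result of [LRB26] concerns commuting two-body Hamiltonians on trees. It is proved there through the structure lemma of [BV05] and iterated Petz maps. We observe that the leaf elimination of the classical min-sum algorithm suffices for exactness. Dynamic programming was applied earlier to commuting chains in [AAI10]. This part is independent of the main proof.

### 1.2 Organisation

Section 2 defines the hierarchy. Section 3 states the results and explains the idea of the main proof, and Section 4 discusses its limits. Complete proofs are in Appendix A.

## 2 Locally consistent marginals

Let $G$ be a connected graph on the sites $1,\dots,n$, with $n\ge2$ and edge set $\mathcal E$. Each site carries a finite-dimensional Hilbert space. Diameters are measured in the distance of $G$, with $\operatorname{diam}\emptyset=0$, and $\|\cdot\|$ is the operator norm.

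**Definition 1** (Locally consistent marginals). For $t\ge2$, let $\mathcal I_t$ be the family of sets of sites of diameter less than $t$, and let

$$
\mathbb Y_t=\Big\{(\rho_I)_{I\in\mathcal I_t}\ \Big|\ \rho_I\succeq0,\ \operatorname{Tr}\rho_I=1,\ \operatorname{Tr}_{I\setminus J}\rho_I=\rho_J\text{ for all }J\subseteq I\Big\}.
$$

On a chain with $t\le n$, the family $\mathcal I_t$ consists of the intervals of $t$ sites and their subsets. This is exactly the interval hierarchy of [LRB26].

For a Hamiltonian with terms on sites and edges, we evaluate each term in the corresponding marginal, and write $f_t^*$ for the minimum of the total over $\mathbb Y_t$. The marginals of a ground state are feasible, so $f_t^*\le E_0$.

## 3 Convergence to the ground state energy

### 3.1 Exponential convergence for weakly-interacting systems

Consider the Hamiltonian

$$
H=H_0+\lambda V,\qquad H_0=\sum_{i=1}^n h_i,\qquad V=\sum_{e\in\mathcal E}v_e,\qquad \|v_e\|\le1,\quad\lambda>0, \tag{1}
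$$

with Hermitian terms. We assume that $H_0$ has a unique ground state $\Omega=\bigotimes_i\Omega_i$, of energy zero, and a gap of at least one. Put $p_i=|\Omega_i\rangle\langle\Omega_i|$ and $q_i=\mathbf 1-p_i$. After shifting the $h_i$ by constants that sum to zero, the assumption reads

$$
h_ip_i=0,\qquad h_i\succeq q_i. \tag{2}
$$

No upper bound on $\|h_i\|$ is required.

**Theorem 1.** *Let $G$ have degree at most $\Delta$, let $H$ satisfy (1) and (2), and suppose that $\theta:=2^{13}\Delta\lambda\le1$. Then, for every $t\ge2$,*

$$
0\le\frac{E_0-f_t^*}{n}\le\frac18\,\theta^{\lceil t/3\rceil}.
$$

On a chain we take $\Delta=2$, so $\lambda<2^{-15}$ gives $\theta<1/2$. Since $2^{-t/3}\le e^{-t/8}$, we obtain the theorem of Lin, Rivera Cardoso and Bondesan with $\lambda_*=2^{-15}$ and $c(\lambda)=1/8$.

**Corollary 1** ([LRB26, Theorem 3]). *For a chain satisfying (1) and (2), all $0<\lambda<2^{-15}$ and all $2\le t\le n$,*

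$$
0\le\frac{E_0-f_t^*}{n}\le\frac18\,e^{-t/8}.
$$

The proof, given in Appendix A.1, runs as follows. At $\lambda=0$ the certificate is $H_0=\sum_iq_ih_iq_i$, and it is tight because the $q_i$ have a common null vector. Adding suitable creation operators deforms the $q_i$ into operators $a_i$ that still have a common null vector. From any small, short-range Hermitian $K$ we build such $a_i$, and a quadratic form $F(K)$ in them, with three properties:

1. $F(K)$ has a null vector.
2. $F(K)$ is non-negative on locally consistent marginals.
3. $F(K)=H_0+K+N(K)$, where $N(K)$ is of second order in $K$.

By the third property, we can choose $K$ so that $H$ equals $F(K)$ plus a constant $E$, up to an exponentially small remainder. Up to that remainder, the first property gives $E_0\le E$ and the second gives $E\le f_t^*$.

### 3.2 Exact relaxations on trees

On a tree, $\mathbb Y_2$ is the relaxation by site and edge marginals. Recall that a state is a *quantum Markov network* if the conditional mutual information $I(A:C|B)$ vanishes for all disjoint sets such that $B$ separates $A$ from $C$.

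**Theorem 2** (cf. [LRB26, Theorem 2]). *Let $G$ be a tree and let $H=\sum_{e\in\mathcal E}h_e$ have commuting Hermitian terms. Then $f_2^*=E_0$, and the optimum is attained by the marginals of a ground state that is a quantum Markov network.*

The last assertion cannot hold for every optimiser. When $H=0$, two singlets sharing a qubit are optimal but have no global extension.

## 4 Discussion and future work

When $\theta<1$ is fixed, level $t=\mathcal O(\log(1/\epsilon))$ gives error $\epsilon$ per site. For fixed on-site dimension, the marginals then have size polynomial in $1/\epsilon$ on a chain. On a $D$-dimensional lattice the bound is only $\exp(\mathcal O(\log^D(1/\epsilon)))$, because we use positivity on whole balls. It would be interesting to know whether connected clusters of logarithmically many sites suffice.

We have not optimised the constants. The argument is perturbative, and it leaves open the rate of convergence for strongly interacting gapped systems.

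## A Proofs of theorems

### A.1 Proof of Theorem 1

We keep the notation of Section 3.1, so that $0<\theta\le1$. We first introduce a norm, then construct the certificate, and finally match it to $H$.

#### A.1.1 Normal ordering

A *block* on a set $S$ is an operator $B$ supported in $S$ such that, for each $i\in S$, we have $B=\pi_iB\pi_i'$ for some $\pi_i,\pi_i'\in\{p_i,q_i\}$. We call $(\pi_i,\pi_i')$ the *type* of site $i$. A *monomial* is a block with no site of type $(p,p)$. Its *label* is $(X,Y)$, where $X=\{i:\pi_i=q_i\}$ and $Y=\{i:\pi_i'=q_i\}$, and its support is $X\cup Y$.

Since $p_i$ has rank one, the space $\mathcal B_i$ of operators on site $i$ splits as

$$
\mathcal B_i=\mathbb C\mathbf 1\oplus q_i\mathcal B_ip_i\oplus p_i\mathcal B_iq_i\oplus q_i\mathcal B_iq_i.
$$

Taking tensor products, every operator has a unique expansion $A=\sum_{X,Y}A_{X,Y}$ with one monomial for each label. The term $A_{\emptyset,\emptyset}$ is a scalar, and taking adjoints exchanges $X$ and $Y$. If $A$ is supported in $S$, so are its monomials.

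Define the *weight* and the *local norm* of $A$ by

$$
w(A)=\sum_{X,Y}2^{|X\cup Y|}\,\theta^{-\operatorname{diam}(X\cup Y)}\|A_{X,Y}\|,\qquad
\|A\|_{\rm loc}=\max_x\sum_{X\cup Y\ni x}w(A_{X,Y}). \tag{3}
$$

Both satisfy the triangle inequality and are invariant under adjoints. The second is a norm on operators with no scalar term.

**Lemma 1.** *If $M_1,\dots,M_k$ are monomials whose consecutive supports intersect, then $w(M_1\cdots M_k)\le\prod_jw(M_j)$. Moreover, $\|\lambda V\|_{\rm loc}\le1/32$.*

*Proof.* Let $B$ be a block on $S$, and let $P$ be its set of sites of type $(p,p)$. Then $B=B'\otimes\bigotimes_{i\in P}(\mathbf 1-q_i)$, where $B'$ is a monomial with $\|B'\|=\|B\|$. Expanding gives $2^{|P|}$ monomials supported in $S$, so

$$
w(B)\le2^{|P|+|S|}\,\theta^{-\operatorname{diam}S}\|B\|. \tag{4}
$$

Let $S_j$ be the support of $M_j$. The product $M_1\cdots M_k$ is a block on $S=\bigcup_jS_j$, and each of its $(p,p)$ sites lies in at least two of the $S_j$. Hence $|P|+|S|\le\sum_j|S_j|$. Consecutive supports intersect, so $\operatorname{diam}S\le\sum_j\operatorname{diam}S_j$. The first claim now follows from (4).

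Each $v_e$ is a sum of 16 blocks on $e$ of norm at most one, and by (4) each has weight at most $16/\theta$. Thus $\|\lambda V\|_{\rm loc}\le2^8\Delta\lambda/\theta=1/32$. ∎

#### A.1.2 A local sum-of-squares certificate

Let $K$ be Hermitian with no scalar term. For $X\ne\emptyset$, the operator $h_X=\sum_{i\in X}h_i$ preserves the range of $\prod_{i\in X}q_i$ and is at least $|X|$ there. Inverting it on this range, we set

$$
c_X=h_X^{-1}K_{X,\emptyset},\qquad C_i=\sum_{X\ni i}c_X,\qquad a_i=q_i+C_i.
$$

For $i\in X$, both $c_X$ and $h_ic_X$ are monomials with label $(X,\emptyset)$. In particular, $q_iC_i=C_i$.

Call $M=K_{X,Y}$ *mixed* if $X$ and $Y$ are both non-empty, and put $i(M)=\min X$ and $j(M)=\min Y$. From now on, sums over $M$ run over the non-zero mixed monomials of $K$. The certificate is

$$
F(K)=\sum_ia_i^\dagger h_ia_i+\sum_Ma_{i(M)}^\dagger\,M\,a_{j(M)}. \tag{5}
$$

It is Hermitian, because $M^\dagger$ is again a mixed monomial of $K$, with the two chosen sites exchanged. The next three lemmas establish the three properties listed in Section 3.1.

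**Lemma 2** (Null vector). *There is a vector $\psi\ne0$ with $F(K)\psi=0$.*

*Proof.* If $X$ and $Y$ share a site $i$, then $c_Xc_Y=c_Xp_iq_ic_Y=0$. If they are disjoint, then $c_X$ and $c_Y$ commute. Hence all the $c_X$ commute, and $C_i^2=0$. Set

$$
\psi=\prod_{X\ne\emptyset}(\mathbf 1-c_X)\,\Omega,
$$

so that $\langle\Omega|\psi\rangle=1$. For any site $i$, we have $\psi=(\mathbf 1-C_i)\psi_i$, where $\psi_i=\prod_{X\not\ni i}(\mathbf 1-c_X)\Omega$ satisfies $q_i\psi_i=0$. Since $(q_i+C_i)(\mathbf 1-C_i)=q_i$, we get $a_i\psi=0$. Every term of (5) ends in some $a_i$. ∎

Given $\rho\in\mathbb Y_t$, define a linear functional $\omega$ on all operators as follows. On a monomial $A$ with support $S$, it equals $\operatorname{Tr}(\rho_SA)$ if $S\in\mathcal I_t$, and zero otherwise. By consistency, $\omega(A)=\operatorname{Tr}(\rho_IA)$ for every operator $A$ supported in a set $I\in\mathcal I_t$. Thus $\omega$ is a state on each such set, and $\omega(H)$ is the relaxed energy of $\rho$.

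**Lemma 3** (Positivity). *Suppose that $\|K\|_{\rm loc}\le1$ and that the non-zero monomials of $K$ have supports of diameter at most $r$, where $3r<t$. Then $\omega(F(K))\ge0$.*

*Proof.* The operator $a_i$ is supported in the ball of radius $r$ about $i$, which belongs to $\mathcal I_t$. Since $h_i\succeq q_i$ and $q_ia_i=a_i$,

$$
\omega(a_i^\dagger h_ia_i)\ge s_i:=\omega(a_i^\dagger a_i)\ge0.
$$

Let $M$ be mixed, with $i=i(M)$ and $j=j(M)$. Both sites lie in the support of $M$, so their distance is at most $r$. The operators $a_i$, $M$ and $a_j$ are therefore supported in the union of the two balls, whose diameter is at most $3r<t$. The Cauchy–Schwarz inequality for the state on this union gives

$$
|\omega(a_i^\dagger Ma_j)|\le\|M\|\sqrt{s_is_j}\le\tfrac12w(M)(s_i+s_j).
$$

Summing over $M$ yields $\omega(F(K))\ge(1-\|K\|_{\rm loc})\sum_is_i\ge0$. ∎

**Lemma 4** (Second-order error). *Let $N(K)=F(K)-H_0-K$ and $\delta=\|K\|_{\rm loc}$. Then $\|N(K)\|_{\rm loc}\le6\delta^2+3\delta^3$.*

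*Proof.* Substitute $a_i=q_i+C_i$ into (5). We have $q_ih_i=h_iq_i=h_i$ and $q_{i(M)}M=Mq_{j(M)}=M$. Also,

$$
\sum_ih_iC_i=\sum_Xh_Xc_X=\sum_XK_{X,\emptyset}.
$$

This sum, its adjoint and $\sum_MM$ add up to $K$. What remains after removing $H_0+K$ is

$$
N(K)=\sum_iC_i^\dagger(h_iC_i)+\sum_M\Big(C_{i(M)}^\dagger M+MC_{j(M)}+C_{i(M)}^\dagger MC_{j(M)}\Big). \tag{6}
$$

By construction, $|X|\,\|c_X\|\le\|K_{X,\emptyset}\|$. For $i\in X$, the operators $0\preceq h_i\preceq h_X$ commute, so $\|h_ic_X\|\le\|K_{X,\emptyset}\|$ as well. Hence, for every site $x$,

$$
\sum_{X\ni x}|X|\,w(c_X)\le\delta,\qquad\sum_{X\ni x}w(h_xc_X)\le\delta,\qquad\sum_{M:\,x\in\operatorname{supp}M}w(M)\le\delta. \tag{7}
$$

Expanding each $C_i$ turns (6) into three families of products of two monomials and one family of products of three. In every product, consecutive factors share a site.

Fix $x$. A product contributes to the sum at $x$ in (3) only if one of its factors has $x$ in its support. By Lemma 1, it then contributes at most the product of the weights. We distinguish which factor contains $x$.

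- *The factor is $M$.* By (7), each adjacent $C$ or $C^\dagger$ contributes a factor of at most $\delta$, and so does the sum over $M$.

- *The factor is $c_X^\dagger$, on the left.* The first two families contribute, respectively, at most
$$
\sum_{X\ni x}w(c_X)\sum_{i\in X}\sum_{Y\ni i}w(h_ic_Y)\le\delta^2,\qquad
\sum_{X\ni x}w(c_X)\sum_{i\in X}\sum_{M:\,i(M)=i}w(M)\le\delta^2.
$$
Here the factor $|X|$ in (7) pays for the sum over $i$. In the last family, the trailing $C_{j(M)}$ multiplies the second bound by $\delta$.

- *The factor is $c_Y$ or $h_ic_Y$, on the right.* Taking the adjoint of the product reduces this to the previous case.

Each family with $k$ factors thus contributes at most $k\delta^k$. The total is at most $3\cdot2\delta^2+3\delta^3$. ∎

#### A.1.3 Fixed point and hierarchy bound

Set $r=\lceil t/3\rceil-1$, so that $3r<t$. Let $\Pi$ be the linear map that keeps the monomials with non-empty support of diameter at most $r$ and deletes the others. It preserves Hermiticity and does not increase the local norm. Consider the set

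$$
\mathcal K=\{K\ :\ K=K^\dagger=\Pi K,\ \|K\|_{\rm loc}\le1/16\}.
$$

For $K\in\mathcal K$, Lemmas 1 and 4 give

$$
\|\lambda V-N(K)\|_{\rm loc}\le\frac1{32}+\frac6{16^2}+\frac3{16^3}<\frac1{16}. \tag{8}
$$

So the polynomial map $K\mapsto\Pi(\lambda V-N(K))$ sends $\mathcal K$ into itself. Brouwer's theorem states that a continuous self-map of a non-empty compact convex subset of a finite-dimensional real vector space has a fixed point. Let $K$ be one. Then

$$
\lambda V-N(K)=E\mathbf 1+K+R,
$$

where $E$ is real and $R$ collects the monomials whose supports have diameter at least $r+1$. Equivalently,

$$
H=E\mathbf 1+F(K)+R. \tag{9}
$$

By (3) and (8),

$$
\eta:=\sum_{X,Y}\|R_{X,Y}\|\le\theta^{r+1}w(R)\le n\,\theta^{r+1}\|R\|_{\rm loc}\le\frac n{16}\,\theta^{r+1}.
$$

Both $\|R\|$ and $|\omega(R)|$ are at most $\eta$, for any $\rho\in\mathbb Y_t$. Evaluating (9) in the normalised null vector of Lemma 2 gives $E_0\le E+\eta$. Applying $\omega$ to (9), using Lemma 3 and minimising over $\rho$ gives $f_t^*\ge E-\eta$. Therefore

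$$
0\le E_0-f_t^*\le2\eta\le\frac n8\,\theta^{\lceil t/3\rceil},
$$

which is Theorem 1. ∎

### A.2 Proof of Theorem 2

We prove $f_2^*=E_0$ by induction on the number of edges. The case of one edge is immediate. Otherwise, let $\ell$ be a leaf, let $k$ be its neighbour, and let $h$ be the term on their edge.

For real $s$, let $P_s$ be the spectral projector of $h$ onto $(-\infty,s]$, and let $Q_s$ be the support projector of $\operatorname{Tr}_\ell P_s$. The $Q_s$ form a right-continuous step function increasing from $0$ to $\mathbf 1$. They are therefore the spectral projectors of a Hermitian operator $m$ on site $k$. Since $P_s\preceq Q_s$,

$$
h-m=\int_{\mathbb R}(Q_s-P_s)\,ds\succeq0.
$$

Every other term of $H$ commutes with $P_s$ and acts trivially on $\ell$. It thus commutes with $\operatorname{Tr}_\ell P_s$, and hence with $m$. Absorbing $m$ into another edge at $k$ makes $H'=H-h+m$ a commuting Hamiltonian on the tree with $\ell$ removed. From $h\succeq m$ and the induction hypothesis,

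$$
f_2^*(H)\ge f_2^*(H')=E_0(H').
$$

Choose a ground vector $\phi$ of $H'$ that is also an eigenvector of $m$, say $m\phi=s\phi$. Then $Q_s\phi=\phi$, so $\langle\phi|\operatorname{Tr}_\ell P_s|\phi\rangle>0$. Hence $\chi=P_s(u\otimes\phi)\ne0$ for some vector $u$ on site $\ell$. This vector satisfies

$$
(H-h)\chi=(E_0(H')-s)\chi,\qquad\langle\chi|h|\chi\rangle\le s\|\chi\|^2.
$$

It follows that $E_0(H)\le E_0(H')\le f_2^*(H)$, which completes the induction.

Finally, Gibbs states of Hamiltonians with commuting terms on the cliques of a graph are quantum Markov networks [BP12, Theorem 3]. By continuity of entropy, so is their zero-temperature limit. This limit is a ground state, so its marginals attain $f_2^*=E_0$. ∎
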